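\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Majorization and Schur concave functions for Gibbs states of uniformly convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Gibbs state $\rho_\beta$ of a Schr\"odinger operator $-\frac12\Delta+V$ on $\R^n$ with the Gibbs state $\gamma_\beta$ of the harmonic oscillator with frequency matrix $\Omega>0$, assuming only that $V(x)-\frac12x\cdot\Omega^2x$ is a finite convex function. We show that the R\'enyi entropy of $\rho_\beta$ of any order $\alpha\in(0,+\infty]$ does not exceed that of $\gamma_\beta$, with equality only if this function is affine.

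We prove that $\rho_\beta$ majorizes $\gamma_{\beta/40}$ in every dimension and at every temperature, and that $\rho_\beta^{\otimes r}$ majorizes $\gamma_\beta^{\otimes r}$ for all $r$ above a threshold depending on $V$, $\Omega$ and $\beta$. Whether the factor $40$ can be removed for a single copy when $n\geq2$ is left open.

As a consequence, every Schur concave function of $\rho_\beta$, as well as the possible loss of entropy under $m$-partial majorization, has an upper bound depending on the system only through $\beta\Omega$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\rho$ and $\sigma$ be quantum states with eigenvalues $p_1\geq p_2\geq\dots$ and $q_1\geq q_2\geq\dots$. One writes $\rho\succ\sigma$ ($\rho$ \emph{majorizes} $\sigma$) if
\begin{equation}\label{maj}
\sum_{k=1}^m p_k\geq\sum_{k=1}^m q_k\qquad\forall m\in\N.
\end{equation}
A function $f$ is \emph{Schur concave} if this relation implies $f(\rho)\leq f(\sigma)$.

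For states of infinite rank, (\ref{maj}) is an infinite system of inequalities. Shirokov \cite{Sh} estimated how much of the inequality $f(\rho)\leq f(\sigma)$ survives when only the first $m$ of them are known. His bounds are expressed through the spectrum of $\rho$ and are evaluated for the Gibbs state of a harmonic oscillator. For an interacting system the spectrum is unknown, so one needs a property of the Hamiltonian that yields all the inequalities at once. We show that uniform convexity of the potential is such a property.

Throughout the article $\Omega$ is a real positive definite $n\times n$ matrix and
\begin{equation}\label{H}
H=-\tfrac12\Delta+V,\qquad V(x)=\tfrac12\,x\cdot\Omega^2x+U(x),\qquad U:\R^n\to\R\ \text{ is convex}.
\end{equation}
No smallness, smoothness or symmetry of $U$ is assumed. We put $\rho_\beta=e^{-\beta H}/\Tr e^{-\beta H}$ and denote by $\gamma_\beta$ the same state for $U=0$. Our main result consists of the three relations
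\begin{equation}\label{three}
R_\alpha(\rho_\beta)\leq R_\alpha(\gamma_\beta),\qquad
\rho_\beta\succ\gamma_{\beta/40},\qquad
\rho_\beta^{\otimes r}\succ\gamma_\beta^{\otimes r}\quad(r\geq r_0).
\end{equation}
Here $R_\alpha$ is the R\'enyi entropy of any order $\alpha\in(0,+\infty]$, and $r_0$ depends on $V$, $\Omega$ and $\beta$.

The classical prototype is Caffarelli's theorem \cite{C}: a probability measure with a log-concave density relative to a Gaussian measure is the image of the latter under a contraction. Melbourne and Roberto \cite{MR} deduced from it a majorization relation between the two densities; see also \cite{DS}. Quantum majorization theorems are known for pairs of Gaussian states \cite{GECP,JGC} and for outputs of Gaussian channels \cite{MGH}.

The closest earlier result is E.~Milman's spectral comparison theorem \cite{M}. Combined with the log-concavity of the ground state \cite{BL}, it says that every excitation energy of $H$ is at least the corresponding excitation energy of the oscillator. This gives the first relation in (\ref{three}) for $\alpha=+\infty$, that is, inequality (\ref{maj}) for $m=1$. It does not give the next inequality, because raising the levels also changes the normalization. For instance, the levels $0,2,2,3,4,\dots$ dominate $0,1,2,3,4,\dots$, but their Gibbs states violate (\ref{maj}) with $m=2$ at every temperature. The maximum entropy property of Gaussian states does not apply directly either, since the variance of the momentum is unbounded in the class (\ref{H}).\smallskip

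In Section 3, we prove that a particular weighted sum of the inequalities (\ref{maj}) holds for $\rho_\beta$ and $\gamma_\beta$. This is our main tool.\smallskip

In Section 4, we establish the relations (\ref{three}) and find the cases of equality in the first of them.\smallskip

In Section 5, these relations are applied to Schur concave functions and to partial majorization. Section 6 states what remains open.

\section{Preliminaries}

For a state $\rho$ with eigenvalues $p_1\geq p_2\geq\dots$ let $d_m(\rho)=\sum_{k>m}p_k$. Thus $\rho\succ\sigma$ means that $d_m(\rho)\leq d_m(\sigma)$ for all $m$. It is sufficient for this that
\begin{equation}\label{min}
\sum_k\min\{p_k,t\}\leq\sum_k\min\{q_k,t\}\qquad\forall t>0,
\end{equation}
since $d_m(\rho)=\sup_{t>0}\left[\sum_k\min\{p_k,t\}-mt\right]$. The R\'enyi entropy is $R_\alpha(\rho)=(1-\alpha)^{-1}\ln\Tr\rho^\alpha$. Its limiting cases are the von Neumann entropy $R_1=S$ and $R_\infty(\rho)=-\ln p_1$.\smallskip

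Let $\omega_1\leq\dots\leq\omega_n$ be the eigenvalues of $\Omega$. Denote by $0=E_1<E_2\leq\dots$ the numbers $\sum_i j_i\omega_i$, $j\in\{0,1,\dots\}^n$, listed with multiplicity. The same sequence for another positive definite matrix $Q$ is denoted by $E_k(Q)$. Attaching the cube $j+[0,1)^n$ to each $j$ we obtain, for $E>0$,
\begin{equation}\label{vol}
v(E)\leq\#\{k\,|\,E_k<E\}\leq\#\{k\,|\,E_k\leq E\}\leq v(E+\Tr\Omega),\quad v(E)\doteq\frac{E^n}{n!\det\Omega}.
\end{equation}
Let $\lambda_1<\lambda_2\leq\dots$ be the eigenvalues of $H$, and put
$$
e_k=\lambda_k-\lambda_1,\qquad Z(\beta)=\sum_ke^{-\beta e_k},\qquad Z_0(\beta)=\sum_ke^{-\beta E_k}=\prod_i\frac1{1-e^{-\beta\omega_i}}.
$$
The eigenvalues of $\rho_\beta$ and $\gamma_\beta$ are $p_k=e^{-\beta e_k}/Z(\beta)$ and $q_k=e^{-\beta E_k}/Z_0(\beta)$.\smallskip

\textbf{Note:} An affine part of $U$ is absorbed by a translation of $x$ and a shift of the energy. So we may assume that $U\geq0$. If $U$ is affine, then $p_k=q_k$ for all $k$.\smallskip

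For $N\geq2$ and $\tau=\beta/N$ consider the kernel
\begin{equation}\label{KN}
\begin{gathered}
K_N(x,y)=(2\pi\tau)^{-nN/2}\int e^{-\Phi(z)}\,dz_1\dots dz_{N-1},\\
\Phi(z)=\sum_{l=1}^N\frac{|z_l-z_{l-1}|^2}{2\tau}+\tau\sum_{l=1}^{N-1}V(z_l),\qquad z_0=x,\quad z_N=y,
\end{gathered}
\end{equation}
of the positive operator $e^{\tau\Delta/2}(e^{-\tau V}e^{\tau\Delta/2})^{N-1}$. By the Feynman--Kac formula, $K_N$ converges pointwise to the kernel $K$ of $e^{-\beta H}$. For $U=0$ we get Gaussian kernels
$$
K_N^0(x,y)=c_N\exp\left(-\tfrac12x\cdot a_Nx-\tfrac12y\cdot a_Ny+x\cdot b_Ny\right)
$$
converging to the Mehler kernel $K^0$. Hence
\begin{equation}\label{mehler}
b_N\to\frac{\Omega}{\sinh\beta\Omega},\qquad \kappa_N\doteq2(a_N-b_N)\to2\Omega\tanh\frac{\beta\Omega}2.
\end{equation}

We use the following facts from \cite{BL}. First, the marginals of a log-concave function are log-concave (Pr\'ekopa's theorem). Second, a probability density $\mu$ with $-\nabla^2\ln\mu\geq\kappa>0$ has covariance matrix at most $\kappa^{-1}$.

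Completing the square in (\ref{KN}) gives $K_N/K_N^0=\E\exp(-\tau\sum_lU(u_l+\xi_l))$, where the $u_l$ are linear in $(x,y)$ and the law of the Gaussian vector $\xi$ does not depend on $(x,y)$. Therefore
\begin{equation}\label{lc}
K_N/K_N^0\quad\text{and}\quad K/K^0\quad\text{are log-concave in }(x,y).
\end{equation}
Letting $\beta\to+\infty$ we see that $e^{x\cdot\Omega x}\psi^2(x)$ is log-concave, where $\psi>0$ is the ground state of $H$. Pr\'ekopa's theorem applied to (\ref{KN}) also shows that the ground state energy is convex in a parameter $y$ if the potential is jointly convex in $(x,y)$.\smallskip

Let $G_Q$ be the centered Gaussian measure with covariance $Q^{-1}$, and let $P$ be a probability measure with a log-concave density relative to $G_Q$. \emph{Caffarelli's theorem} (\cite{C}, see also \cite{KM}) provides a $1$-Lipschitz map $\mathcal T$ sending $G_Q$ to $P$. As observed in \cite{M}, $g\mapsto g\circ\mathcal T$ is then an isometry from $L^2(P)$ into $L^2(G_Q)$, and
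\begin{equation}\label{caf}
\int|\nabla(g\circ\mathcal T)|^2\,dG_Q\leq\int|\nabla g|^2\,dP
\end{equation}
for locally Lipschitz $g$. The eigenvalues of the form $\int|\nabla g|^2dG_Q$ on $L^2(G_Q)$ are $E_k(Q)$.

Take $P=\psi^2dx$ and $Q=2\Omega$. The identity $\int|\nabla(\varphi/\psi)|^2dP=2\langle\varphi,(H-\lambda_1)\varphi\rangle$ and the min-max principle give Milman's inequality
\begin{equation}\label{mil}
e_k\geq E_k\qquad\forall k.
\end{equation}

\section{A weighted sum of the majorization inequalities}

\begin{proposition}\label{weighted}
Under assumption (\ref{H}), the eigenvalues of $\rho_\beta$ and $\gamma_\beta$ satisfy, for any $\beta>0$,
\begin{equation}\label{w}
\sum_kp_kE_k\leq\sum_kq_kE_k=\sum_{i=1}^n\frac{\omega_i}{e^{\beta\omega_i}-1}.
\end{equation}
Equivalently, $\,\sum_m(E_{m+1}-E_m)\left[d_m(\gamma_\beta)-d_m(\rho_\beta)\right]\geq0$.
\end{proposition}

\textbf{Note:} The l.h.s. of (\ref{w}) pairs the probabilities of the anharmonic system with the levels of the harmonic one. It is not the mean energy of $H$.

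\begin{proof}
Assume first that $U\geq0$ is smooth with bounded derivatives. For large $N$ the normalized kernel $K_N$ satisfies the conditions of Lemma \ref{kernel} below with $\kappa=\kappa_N$, by (\ref{lc}), and with $b=\Tr b_N$, by Lemma \ref{mixed}. We apply Lemma \ref{kernel} with $Q=2\Omega$.

By (\ref{mehler}), the kernels $K_N\leq K_N^0$ are dominated for large $N$ by a single Gaussian function. So they converge to $K$ in the Hilbert--Schmidt norm and their traces converge. Hence the eigenvalues of the normalized operators converge to $p_k$. Writing $t_i=\tanh(\beta\omega_i/2)$, we obtain by Fatou's lemma
$$
2\sum_kp_kE_k\leq\sum_i\left[\omega_i\frac{1-t_i^2}{2t_i}+\omega_i\frac{(1-t_i)^2}{2t_i}\right]=\sum_i\omega_i\frac{1-t_i}{t_i}=\sum_i\frac{2\omega_i}{e^{\beta\omega_i}-1}.
$$

A general convex $U\geq0$ is a locally uniform limit of nonnegative smooth convex functions with bounded derivatives (mollify $\inf_y\{U(y)+j|x-y|\}$, $j\in\N$). By the Feynman--Kac formula the corresponding heat kernels converge pointwise and are dominated by $K^0$. So the same passage to the limit applies.
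\end{proof}

The first lemma bounds the spectrum of a state using only the second-order behavior of its kernel at the diagonal. Classical bounds of a similar kind, which control mutual information by Fisher information under a log-concave prior, can be found in \cite{ALPC}.

\begin{lemma}\label{kernel}
Let $\rho$ be a state on $L^2(\R^n)$ with eigenvalues $p_1\geq p_2\geq\dots$ and a smooth kernel $\rho(x,y)>0$. Put $\mu(x)=\rho(x,x)$. Assume that
$$
-\nabla^2\ln\mu\geq\kappa\qquad\text{and}\qquad\sum_i\partial_{x_i}\partial_{y_i}\ln\rho(x,y)\big|_{y=x}\leq b
$$
everywhere, for a positive definite matrix $\kappa$ and a number $b$. Then for any positive definite matrix $Q$
$$
\sum_kp_kE_k(Q)\leq b+\tfrac14\Tr\,(Q-\kappa)\kappa^{-1}(Q-\kappa).
$$
\end{lemma}

\begin{proof}
By Mercer's theorem, $\rho(x,y)=\sum_kp_k\varphi_k(x)\varphi_k(y)$ with real continuous orthonormal functions $\varphi_k$; terms with $p_k=0$ are omitted. The map $F(x)=\mu(x)^{-1/2}(\sqrt{p_k}\,\varphi_k(x))_k$ takes values in the unit sphere of $\ell^2$, and
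$$
\|F(x)-F(y)\|^2=2-2g(x,y),\qquad g(x,y)\doteq\frac{\rho(x,y)}{\sqrt{\mu(x)\mu(y)}}.
$$
The smooth function $g$ attains its maximum $1$ at every point of the diagonal. So on the diagonal $\partial_{x_i}g=0$ and
$$
-\partial_{x_i}^2g=\partial_{x_i}\partial_{y_i}g=\partial_{x_i}\partial_{y_i}\ln\rho.
$$
It follows that $F$ is locally Lipschitz, hence differentiable almost everywhere, and that
\begin{equation}\label{F}
\langle F,\partial_iF\rangle=0,\qquad\sum_i\|\partial_iF\|^2\leq b.
\end{equation}

Let $\bar x$ be the mean of $\mu$ and $\zeta(x)=\frac12(x-\bar x)\cdot(Q-\kappa)(x-\bar x)$. Since $\nabla^2(\zeta-\ln\mu)\geq Q$, there is $c>0$ such that $P=c^{-1}e^{-\zeta}\mu\,dx$ is a probability measure, and its density relative to $G_Q$ is log-concave. The functions $g_k=\sqrt c\,e^{\zeta/2}\varphi_k/\sqrt\mu$ are locally Lipschitz and orthonormal in $L^2(P)$. Moreover, $(\sqrt{p_k}\,g_k)_k=\sqrt c\,e^{\zeta/2}F$. By (\ref{F}) and the bound $\kappa^{-1}$ on the covariance of $\mu$,
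$$
\sum_kp_k\int|\nabla g_k|^2dP=\int\Big(\sum_i\|\partial_iF\|^2+\tfrac14|\nabla\zeta|^2\Big)\mu\,dx\leq b+\tfrac14\Tr\,(Q-\kappa)\kappa^{-1}(Q-\kappa).
$$
The functions $g_k\circ\mathcal T$ are orthonormal in $L^2(G_Q)$. So (\ref{caf}) and the Ky Fan principle give $\sum_{k\leq m}\int|\nabla g_k|^2dP\geq\sum_{k\leq m}E_k(Q)$. Multiplying by $p_m-p_{m+1}$ and summing over $m$ completes the proof.
\end{proof}

\begin{lemma}\label{mixed}
If $U$ is convex and smooth with bounded derivatives, then $\,\sum_i\partial_{x_i}\partial_{y_i}\ln K_N(x,y)\leq\Tr b_N\,$ for all $x$ and $y$.
\end{lemma}

\begin{proof}
Differentiating (\ref{KN}) we find that the l.h.s. equals $\tau^{-2}\Tr\Cov(z_1,z_{N-1})$, where $z$ has density proportional to $e^{-\Phi}$. The Hessian of $\Phi$ is
$$
\nabla^2\Phi(z)=\tau^{-1}D\otimes I+\tau\bigoplus_{l=1}^{N-1}\nabla^2V(z_l),
$$
where $D$ is the tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. This Hessian is bounded and uniformly positive.

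We use the Helffer--Sj\"ostrand representation \cite{HS} in the form
\begin{equation}\label{hs}
\Cov(z,z)=\int_0^{+\infty}\E\,Y_s\,ds,\qquad\dot Y_s=-\nabla^2\Phi(X_s)Y_s,\quad Y_0=I,
\end{equation}
where $X_s$ is the stationary diffusion with generator $\mathcal L=\Delta-\nabla\Phi\cdot\nabla$. It is the identity $\Cov(f,g)=\int_0^{+\infty}\E[\nabla f\cdot\nabla e^{s\mathcal L}g]\,ds$ for linear $f$ and $g$, because $Y_s$ is the derivative of $X_s$ with respect to its initial point.

Fix $s$ and a trajectory of $X$. The matrix $Y_s$ is the limit, as $j\to+\infty$, of products of $j$ factors of the form
$$
\big(e^{-sD/(j\tau)}\otimes I\big)\bigoplus_le^{-s\tau M_l/j},\qquad M_l\geq\Omega^2.
$$
The entries of $e^{-sD/(j\tau)}$ are nonnegative. So the $(1,N-1)$ block of such a product is a combination, with nonnegative coefficients summing to $(e^{-sD/\tau})_{1,N-1}$, of products of $j$ matrices $e^{-s\tau M^{(i)}/j}$ with $M^{(i)}\geq\Omega^2$. By H\"older's inequality for Schatten norms and the monotonicity of eigenvalues,
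$$
\Big|\Tr\prod_{i=1}^je^{-s\tau M^{(i)}/j}\Big|\leq\prod_{i=1}^j\big(\Tr e^{-s\tau M^{(i)}}\big)^{1/j}\leq\Tr e^{-s\tau\Omega^2}.
$$
Thus the trace of the $(1,N-1)$ block of $Y_s$ is at most $(e^{-sD/\tau})_{1,N-1}\Tr e^{-s\tau\Omega^2}$, which is its exact value for $U=0$. By (\ref{hs}), $\tau^{-2}\Tr\Cov(z_1,z_{N-1})$ is at most its value for $U=0$, namely $\Tr b_N$.
\end{proof}

\section{Main theorem}

\begin{theorem}\label{main}
Let $H$ be an operator of the form (\ref{H}) in any dimension $n$, and let $\beta>0$.\smallskip

\noindent{\rm A)} $R_\alpha(\rho_\beta)\leq R_\alpha(\gamma_\beta)$ for every $\alpha\in(0,+\infty]$. All these inequalities are strict unless $U$ is affine. Moreover,
\begin{equation}\label{stab}
S(\gamma_\beta)-S(\rho_\beta)\geq\sum_kp_k\ln\frac{p_k}{q_k}.
\end{equation}

\noindent{\rm B)} $\rho_\beta\succ\gamma_{\beta/40}$.\smallskip

\noindent{\rm C)} There is $r_0=r_0(V,\Omega,\beta)$ such that $\rho_\beta^{\otimes r}\succ\gamma_\beta^{\otimes r}$ for all $r\geq r_0$.
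\end{theorem}

\begin{remark}\label{one}
For $n=1$ the relation $\rho_\beta\succ\gamma_\beta$ follows from the classical Darboux factorization. Write $\psi=e^{-W}$, so that $W''\geq\omega_1$, and $A=2^{-1/2}(\frac d{dx}+W')$. Then $H-\lambda_1=A^*A$. The operator $AA^*=A^*A+W''\geq A^*A+\omega_1$ has the eigenvalues $e_2,e_3,\dots$. Hence $e_{k+1}\geq e_k+\omega_1$. So $p_k/q_k$ is non-increasing, which implies (\ref{maj}).
\end{remark}

\begin{remark}
It matters that the reference potential is harmonic. For $\Omega=1$ and $U_s(x)=\max\{x,0\}^2+sx$ the entropy tends to $S(\gamma_\beta)$ as $s\to+\infty$, while for $s=0$ it is strictly smaller. So adding a convex function to an anharmonic potential may increase the entropy.
\end{remark}

The proof relies on Proposition \ref{weighted} and on Lemmas \ref{growth}--\ref{far}, which are proved at the end of the section.

\begin{proof}[Proof of claim A]
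Since $-\ln q_k=\beta E_k+\ln Z_0(\beta)$, we have
$$
S(\gamma_\beta)-S(\rho_\beta)=\sum_kp_k\ln\frac{p_k}{q_k}+\beta\sum_k(q_k-p_k)E_k.
$$
So (\ref{stab}) follows from (\ref{w}). If $U$ is not affine, then $e_k\neq E_k$ for large $k$ by Lemma \ref{growth}. In this case the r.h.s. of (\ref{stab}) is positive for every $\beta$.

The function $\Psi(T)=T\ln Z(1/T)$, $\Psi(0)=0$, satisfies $\Psi'(T)=S(\rho_{1/T})$. For $\alpha\neq1$, including $\alpha=+\infty$, the definition of $R_\alpha$ gives the known formula \cite{B}
$$
R_\alpha(\rho_{1/T})=\frac{\Psi(T/\alpha)-\Psi(T)}{T/\alpha-T}.
$$
Thus $R_\alpha(\rho_{1/T})$ is the average of the von Neumann entropy over the temperatures between $T$ and $T/\alpha$. The same holds for $\gamma_{1/T}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of claim B]
The dilation $x\mapsto\sqrt\beta\,x$ turns $\beta H$ into an operator of the form (\ref{H}) with the matrix $\beta\Omega$. So we may assume that $\beta=1$. Put $c=1/40$ and $\nu=\sum_ie^{-\omega_i/2}$. Fix $m\in\N$ and write $E=E_{m+1}\geq\omega_1$.

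\emph{The case $E\geq12\nu$.} By (\ref{mil}) and Lemma \ref{doubling},
$$
d_m(\rho_1)\leq e^{-E/2}\,\frac{Z(1/2)}{Z(1)}\leq e^{5\nu-E/2}\leq e^{-E/12}.
$$
Every oscillator level with $j_1\omega_1>E$ has index greater than $m$. In the state $\gamma_c$ the number $j_1$ is geometrically distributed. Hence
$$
d_m(\gamma_c)\geq e^{-c(E+\omega_1)}\geq e^{-E/20}\geq d_m(\rho_1).
$$

\emph{The case $E<12\nu$.} Let $m_*=\#\{k\,|\,E_k<12\nu\}$. Then $m<m_*\leq e^{\nu}Z_0(1/12)$. Since $\omega/(e^\omega-1)\leq e^{-\omega/2}$, Proposition \ref{weighted} gives $\sum_kp_kE_k\leq\nu$. Hence $d_{m_*}(\rho_1)\leq1/12$ and, as the $p_k$ are non-increasing,
$$
\sum_{k\leq m}p_k\geq\frac{11}{12}\,\frac m{m_*}\geq\frac{11}{12}\,\frac{m\,e^{-\nu}}{Z_0(1/12)}.
$$
The sum of the $m$ largest eigenvalues of $\gamma_c$ is at most $m/Z_0(c)$. So it remains to check that
\begin{equation}\label{need}
\ln Z_0(1/40)-\ln Z_0(1/12)\geq\nu+\ln(12/11).
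\end{equation}

The function $\vartheta(x)=x/(e^x-1)$ is decreasing and satisfies $\vartheta(x)\geq\max\{e^{-x},1-x/2\}$. Put $a=\sum_i\vartheta(\omega_i/12)$. Then $a\geq\nu$ and $a\geq1-\omega_1/24\geq1-\nu/2$, so $a\geq2/3$. The l.h.s. of (\ref{need}) equals
$$
\int_{1/40}^{1/12}\sum_i\vartheta(t\omega_i)\,\frac{dt}t\geq a\ln\frac{10}3\geq\frac65\,a\geq\nu+\frac2{15}.
$$
This proves (\ref{need}).
\end{proof}

\begin{proof}[Proof of claim C]
We may assume that $U$ is not affine. Let $X$ take the value $-\ln p_k$ with probability $p_k$, and let $Y$ take the value $-\ln q_k$ with probability $q_k$. Let $X_r$ and $Y_r$ be sums of $r$ independent copies of $X$ and $Y$. By (\ref{min}) with $t=e^{-x}$, it suffices to show that for large $r$
\begin{equation}\label{goal}
\E\min\{1,e^{X_r-x}\}\leq\E\min\{1,e^{Y_r-x}\}\qquad\forall x\in\R.
\end{equation}

Put $u_0=\min Y=\ln Z_0(\beta)$. If $x\leq ru_0$, the r.h.s. of (\ref{goal}) equals $1$.

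Let $C_0$ be the constant of Lemma \ref{far} for $\delta=\beta^{-1}\ln(Z_0(\beta)/Z(\beta))$. Put $u_1=u_0+\beta C_0$, and let $r\geq4$, $x\geq ru_1$. If $E_k^{(r)}\geq C_0r$, that lemma shows that the $k$-th eigenvalue of $\rho_\beta^{\otimes r}$ does not exceed the $k$-th eigenvalue of $\gamma_\beta^{\otimes r}$. For all other $k$ the latter eigenvalue is at least $e^{-x}$. So (\ref{min}) holds term by term.

For $x/r\in[u_0,u_1]$ we use the large deviation method developed for finite distributions in \cite{AN,J,MPST}. Let
$$
\Lambda_X(\theta)=\ln\E e^{\theta X},\qquad I_X^\pm(u)=\sup_{\pm\theta\geq0}\left[\theta u-\Lambda_X(\theta)\right],
$$
and similarly for $Y$. For $\theta<1$ we have $\Lambda_X(\theta)=\theta R_{1-\theta}(\rho_\beta)$ and $\Lambda_Y(\theta)=\theta R_{1-\theta}(\gamma_\beta)$. Both functions tend to $+\infty$ as $\theta\uparrow1$ and are infinite for $\theta\geq1$. Claim A says that
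$$
\Lambda_X<\Lambda_Y\text{ on }(0,1),\quad\Lambda_X>\Lambda_Y\text{ on }(-\infty,0),\quad\E X<\E Y,\quad\min X<u_0.
$$
By Cram\'er's theorem \cite[Section 2.2]{DZ}, $r^{-1}\ln\P(\pm X_r\geq\pm ru)\to-I_X^\pm(u)$, and likewise for $Y$. Every $u\in[u_0,u_1]$ falls under at least one of the following two cases.

\emph{The case $u>\E X$.} The supremum defining $I_Y^+(u)$ is attained at some $\theta\in[0,1)$. If $\theta>0$, then $I_X^+(u)>I_Y^+(u)$ because $\Lambda_X(\theta)<\Lambda_Y(\theta)$. If $\theta=0$, the same holds because $I_X^+(u)>0$. The functions $I_X^+$ and $I_Y^+$ are finite and convex, so $I_X^+(u-\eta)>I_Y^+(u+\eta)$ for some $\eta>0$. For $|x/r-u|\leq\eta$ we have
$$
\E\min\{1,e^{X_r-x}\}\leq e^{-rI_X^+(u-\eta)},\qquad\E\min\{1,e^{Y_r-x}\}\geq\P(Y_r\geq r(u+\eta)),
$$
where we used $\min\{1,e^s\}\leq e^{\theta s}$ for $\theta\in[0,1]$. So (\ref{goal}) holds for all these $x$ once $r$ is large.

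\emph{The case $u<\E Y$.} Since $u>\min X$, the function $I_X^-$ is continuous at $u$, and the supremum defining $I_X^-(u)$ is attained at some $\theta\leq0$. Considering $\theta<0$ and $\theta=0$ as above, we get $I_X^-(u)<I_Y^-(u)$. As $I_Y^-$ is lower semicontinuous, $I_X^-(u-2\eta)<I_Y^-(u+\eta)$ for some $\eta>0$. For $|x/r-u|\leq\eta$ and $r\geq1/\eta$,
\begin{align*}
1-\E\min\{1,e^{X_r-x}\}&\geq(1-e^{-1})\,\P(X_r\leq r(u-2\eta)),\\
1-\E\min\{1,e^{Y_r-x}\}&\leq\P(Y_r\leq r(u+\eta)).
\end{align*}
Again (\ref{goal}) holds for all these $x$ once $r$ is large.

Finitely many of the intervals $(u-\eta,u+\eta)$ cover $[u_0,u_1]$. This completes the proof.
\end{proof}

\begin{lemma}\label{growth}
If $U$ is not affine, then $e_k-E_k\to+\infty$ as $k\to+\infty$.
\end{lemma}

\begin{proof}
The function $U$ has two different subgradients. After absorbing their mean by a translation we have $U(x)\geq|w\cdot x|-C$ with $w\neq0$. So it suffices to consider the operator $H_0+|w\cdot x|$, where $H_0$ is the oscillator Hamiltonian shifted to have the eigenvalues $E_k$. Choose coordinates in which $\Omega$ is diagonal, and an index $i$ with $w_i\neq0$.

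Fix $L>0$ and let $\chi$ be the indicator of the slab $|w\cdot x|\leq L/2$. Let $\Pi_1$ and $\Pi_2$ be the spectral projectors of $H_0$ for $(E,E+L]$ and $(E+L,+\infty)$. We claim that
$$
\Tr\Pi_1\chi=o(E^{n-1})\qquad\text{as }E\to+\infty.
$$
Indeed, by (\ref{vol}) the range of $\Pi_1$ is spanned by $O(E^{n-1})$ products of Hermite functions, labeled by multi-indices $j$. For any fixed $J$, only $O(E^{n-2})$ of them have $j_i\leq J$ (none for large $E$ if $n=1$). The expectation of $\chi$ in such a product is at most $L/|w_i|$ times the squared sup norm of the $j_i$-th normalized Hermite function, which tends to zero as $j_i\to+\infty$.

Hence $\Pi_1\chi\Pi_1$ has $o(E^{n-1})$ eigenvalues exceeding $1/8$. Let $f=\Pi_1f+\Pi_2f$ be a unit vector orthogonal to the corresponding eigenvectors. Then $\|\chi f\|^2\leq\frac14+2\|\Pi_2f\|^2$, so
$$
\langle f,(H_0+|w\cdot x|)f\rangle\geq E+L\|\Pi_2f\|^2+\tfrac L2\left(1-\|\chi f\|^2\right)\geq E+\tfrac{3L}8.
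$$
By the min-max principle and (\ref{vol}), for large $E$ the number of eigenvalues of $H_0+|w\cdot x|$ below $E+3L/8$ is at most
$$
v(E+\Tr\Omega)+o(E^{n-1})\leq v(E+\Tr\Omega+1)\leq\#\{l\,|\,E_l<E+\Tr\Omega+1\}.
$$
Taking $E=E_k-\Tr\Omega-1$, we see that for large $k$ the $k$-th eigenvalue is at least $E_k+3L/8-\Tr\Omega-1$. Since $L$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{doubling}
Under assumption (\ref{H}), $\;\ln Z(1/2)-\ln Z(1)\leq5\sum_ie^{-\omega_i/2}$.
\end{lemma}

\begin{proof}
The idea is to pin the low frequency modes near a point $y$ and then to use convexity in $y$. Let $\Pi$ be the spectral projector of $\Omega$ for $(0,1]$, and let $h$ be its rank. For $y\in\Pi\R^n$ put
$$
H_y=H-\lambda_1+\tfrac12|\Pi x-y|^2.
$$
If $h=0$, the integrals over $y$ below mean evaluation at $y=0$. The ground state energy $\lambda(y)$ of $H_y$ is convex in $y$. The operator $H_y$ has the form (\ref{H}) with the matrix $(\Omega^2+\Pi)^{1/2}$. So by (\ref{mil})
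\begin{equation}\label{d1}
\Tr e^{-H_y/2}\leq Z_*\,e^{-\lambda(y)/2},\qquad Z_*\doteq\prod_i\big(1-e^{-\max\{1,\omega_i\}/2}\big)^{-1}.
\end{equation}
For any continuous path $x_s$ we have $\int\exp(-\frac12\int_0^1|\Pi x_s-y|^2ds)\,dy\leq(2\pi)^{h/2}$. Hence the Feynman--Kac formula gives
\begin{equation}\label{d2}
\int e^{-\lambda(y)}dy\leq\int\Tr e^{-H_y}dy\leq(2\pi)^{h/2}Z(1).
\end{equation}

In the opposite direction we use an argument of Berezin--Lieb type. Let $\chi_y(x)=\pi^{-h/4}e^{-|\Pi x-y|^2/2}$. Then
$$
\int\chi_y^2\,dy=1,\qquad\int\chi_y\nabla\chi_y\,dy=0,\qquad\int|\nabla\chi_y|^2dy=\int|\Pi x-y|^2\chi_y^2\,dy=\frac h2.
$$
So the normalized eigenfunctions $\varphi_k$ of $H$ satisfy
\begin{equation}\label{ims}
\int\|\chi_y\varphi_k\|^2dy=1,\qquad\int\langle\chi_y\varphi_k,H_y\,\chi_y\varphi_k\rangle\,dy=e_k+\frac h2.
\end{equation}
By Jensen's inequality, $e^{-e_k/2-h/4}\leq\int\langle\chi_y\varphi_k,e^{-H_y/2}\chi_y\varphi_k\rangle\,dy$. Summing over $k$ and using $\chi_y^2\leq\pi^{-h/2}$ and (\ref{d1}), we obtain
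\begin{equation}\label{d3}
Z(1/2)\leq e^{h/4}\pi^{-h/2}Z_*\int e^{-\lambda(y)/2}dy.
\end{equation}

By (\ref{ims}) with $k=1$ there is $y_0$ such that $\lambda(y_0)\leq h/2$. Convexity gives $\lambda(\frac{y+y_0}2)\leq\frac12\lambda(y)+\frac h4$. Therefore
$$
\int e^{-\lambda(y)/2}dy\leq e^{h/4}\,2^h\int e^{-\lambda(y)}dy.
$$
Together with (\ref{d2}) and (\ref{d3}) this yields $Z(1/2)\leq(8e)^{h/2}Z_*\,Z(1)$.

A mode with $\omega_i\leq1$ contributes $\frac12\ln(8e)-\ln(1-e^{-1/2})<2.5<5e^{-\omega_i/2}$ to the logarithm of $(8e)^{h/2}Z_*$. A mode with $\omega_i>1$ contributes $-\ln(1-e^{-\omega_i/2})<3e^{-\omega_i/2}$.
\end{proof}

Let $e_k^{(r)}$ and $E_k^{(r)}$ be the nondecreasing rearrangements of the sums $e_{l_1}+\dots+e_{l_r}$ and $E_{l_1}+\dots+E_{l_r}$.

\begin{lemma}\label{far}
If $U$ is not affine, then for any $\delta>0$ there is $C_0>0$ such that $\,e_k^{(r)}\geq E_k^{(r)}+r\delta\,$ whenever $r\geq4$ and $E_k^{(r)}\geq C_0r$.
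\end{lemma}

\begin{proof}
Put $t=\Tr\Omega$. The sequence $E_k^{(r)}$ satisfies (\ref{vol}) with $rt$ in place of $\Tr\Omega$ and with $v_r(E)=E^{nr}/((nr)!\,(\det\Omega)^r)$ in place of $v(E)$. By Lemma \ref{growth} there is $l_0$ such that $e_l\geq E_l+2(\delta+t+1)$ for $l>l_0$.

Let $E\geq r(n+\delta+t+1)$. We count the $r$-tuples with $\sum_ie_{l_i}\leq E+r\delta$, using (\ref{mil}) for the indices $l_i\leq l_0$.

If at least $r/2$ indices exceed $l_0$, then $\sum_iE_{l_i}\leq E-r(t+1)$. The number of such tuples is at most $v_r(E-r)\leq(1-r/E)\,v_r(E)$.

Otherwise at least $s=\lceil r/2\rceil\geq2$ indices do not exceed $l_0$. The number of such tuples is at most
$$
2^rl_0^s\,v_{r-s}(2E)\leq2^{(n+1)r}\left[l_0\det\Omega\left(\frac{nr}E\right)^n\right]^sv_r(E)\leq\left(\frac{Cr}E\right)^sv_r(E),
$$
where $C\geq1$ does not depend on $r$ and $E$. For $E\geq C^2r$ the last expression is at most $(r/E)\,v_r(E)$.

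Let $C_0=\max\{C^2,n+\delta+t+1\}$ and $E=E_k^{(r)}\geq C_0r$. Then the total number of tuples is at most $v_r(E)\leq k-1$. This means that $e_k^{(r)}>E+r\delta$.
\end{proof}

\section{Applications to Schur concave functions and partial majorization}

In this section a Schur concave function is regarded as a function of the spectrum. It is therefore defined on tensor products as well.

\begin{corollary}\label{schur}
Under assumption (\ref{H}), any Schur concave function $f$ satisfies
$$
f(\rho_\beta)\leq f(\gamma_{\beta/40}).
$$
If, in addition, $f(\sigma^{\otimes r})=rf(\sigma)$ for all $\sigma$ and $r$, then $f(\rho_\beta)\leq f(\gamma_\beta)$.

There is a state $\varrho$, depending on $V$, $\Omega$ and $\beta$ and having finite R\'enyi entropies of all positive orders, such that $\,\rho_\beta\otimes\varrho\succ\gamma_\beta\otimes\varrho$.
\end{corollary}

\begin{proof}
The two inequalities follow from claims B and C of Theorem \ref{main}. For the last assertion take $r\geq r_0$ and, as in \cite{DFLY},
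$$
\varrho=\frac1r\bigoplus_{j=0}^{r-1}\rho_\beta^{\otimes j}\otimes\gamma_\beta^{\otimes(r-1-j)}.
$$
Up to unitary equivalence, $\rho_\beta\otimes\varrho$ and $\gamma_\beta\otimes\varrho$ differ only in the direct summands $\rho_\beta^{\otimes r}/r$ and $\gamma_\beta^{\otimes r}/r$. Both sides of (\ref{min}) are additive over direct sums, so (\ref{min}) follows from (\ref{goal}).
\end{proof}

Following \cite{Sh}, write $\sigma\stackrel{m}{\prec}\rho$ if the first $m$ inequalities in (\ref{maj}) hold. Corollary 2 in \cite{Sh} states that, for a state $\rho$ with finite entropy,
\begin{equation}\label{sh}
\sup\Big\{S(\rho)-S(\sigma)\,\Big|\,\sigma\stackrel{m}{\prec}\rho\Big\}\leq\widehat S(\rho^{[m]})\doteq\sum_{k>m}p_k\ln\frac{d_m(\rho)}{p_k}.
\end{equation}
For the states $\rho_\beta$ this estimate can now be used without knowing the spectrum.

\begin{corollary}\label{partial}
Under assumption (\ref{H}), for any $\beta>0$ and $m\in\N$,
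$$
\sup\Big\{S(\rho_\beta)-S(\sigma)\,\Big|\,\sigma\stackrel{m}{\prec}\rho_\beta\Big\}\leq\widehat S\big(\gamma_{\beta/40}^{[m]}\big).
$$
The r.h.s. does not depend on $U$ and tends to zero as $m\to+\infty$. For $n=1$ it can be replaced by $e^{-m\beta\omega_1}S(\gamma_\beta)$.
\end{corollary}

\begin{proof}
Let $q_k'$ be the eigenvalues of $\gamma_{\beta/40}$. The numbers $w_k=\ln(d_m(\gamma_{\beta/40})/q_k')$, $k>m$, are nonnegative and nondecreasing, and $\sum_{k>m}e^{-w_k}=1$. Hence
$$
\widehat S\big(\rho_\beta^{[m]}\big)\leq\sum_{k>m}p_kw_k\leq\sum_{k>m}q_k'w_k=\widehat S\big(\gamma_{\beta/40}^{[m]}\big).
$$
The first step is the nonnegativity of the relative entropy. The second follows by summation by parts from claim B of Theorem \ref{main}. It remains to use (\ref{sh}). The bound vanishes in the limit because it is at most $-\sum_{k>m}q_k'\ln q_k'$.

For $n=1$, Remark \ref{one} allows us to use $\gamma_\beta$ instead of $\gamma_{\beta/40}$, and $\widehat S(\gamma_\beta^{[m]})=e^{-m\beta\omega_1}S(\gamma_\beta)$.
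\end{proof}

\begin{example}
On a finite graph with $n$ vertices consider the quantum anharmonic lattice with the potential
$$
V(x)=\sum_{i\sim j}\left[\tfrac12(x_i-x_j)^2+g_{ij}(x_i-x_j)^4\right]+\sum_i\left[\tfrac12M^2x_i^2+g_ix_i^4\right],
$$
where $M>0$ and $g_{ij},g_i\geq0$. It has the form (\ref{H}), with $\Omega^2$ equal to the graph Laplacian plus $M^2$. By Theorem \ref{main},
$$
S(\rho_\beta)\leq\sum_{i=1}^n\left[\frac{\beta\omega_i}{e^{\beta\omega_i}-1}-\ln\big(1-e^{-\beta\omega_i}\big)\right]
$$
at every temperature and for all values of the couplings. Equality holds only if all the couplings vanish. Moreover, for each $m$ some $m$-dimensional subspace carries at least as much weight of $\rho_\beta$ as the $m$ lowest free phonon states carry in $\gamma_{\beta/40}$.
\end{example}

\section{Concluding remarks}

For potentials that differ from a harmonic one by a convex function, we have compared the Gibbs states in three ways. The R\'enyi entropies are ordered at equal temperatures. All sufficiently high tensor powers are ordered by majorization at equal temperatures. Single copies are ordered by majorization once the temperature of the oscillator is multiplied by $40$. In the first two statements the temperature of the oscillator cannot be lowered, as the case $U=0$ shows.

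The constant $40$ has not been optimized. We conjecture that it can be replaced by $1$, that is, that $\rho_\beta\succ\gamma_\beta$ under assumption (\ref{H}). This holds for $n=1$ by Remark \ref{one}. For $n\geq2$ we have not proved it. Proposition \ref{weighted} and claims A and C of Theorem \ref{main} confirm three of its consequences.

\end{document}
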